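# Second-order McCormick relaxations for ODEs with discontinuous right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract** Scott, Stuber and Barton used generalized McCormick relaxations to relax the parametric solutions of ordinary differential equations (ODEs) with Lipschitz right-hand sides. Their relaxations are partition monotonic, partition convergent and degenerate perfect. This article obtains the same properties for right-hand sides that jump across state-dependent surfaces. Solutions may cross these surfaces, slide along them or graze them. We assume a known enclosure of the states, a known bound $N$ on the number of arcs of a solution, and a regularity condition which, for a Filippov system with one surface, follows from Filippov's uniqueness condition. If the remaining data are factorable with twice continuously differentiable factors, the relaxations on a parameter interval of width $w$ lie within $O(w^2)$ of the convex and concave envelopes of the solution. This estimate is uniform, and holds also where the solution is not differentiable. The original construction can have an error of order $w$ even for a Lipschitz system with one kink. The number of auxiliary ODE systems required is $O(w^{1-N})$ in general, and stays bounded for transversal crossing and for nondegenerate sliding.

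**Keywords** Convex relaxations · Global optimization · Discontinuous differential equations · Convergence order

**Mathematics Subject Classification** 34A36 · 49M20 · 90C26

## 1 Introduction

Branch-and-bound methods for dynamic optimization need convex and concave relaxations of the states of an ODE with respect to its parameters. Scott, Stuber and Barton [16], building on [15], compute such *state relaxations* from an auxiliary ODE system whose right-hand side is a generalized McCormick relaxation. They prove that the relaxations are valid, tighten and converge as the parameter interval shrinks, and are exact on a single point [16, Theorems 14–16].

Later methods use differential inequalities [14], embedded convex programs [17] or Taylor models [12]. Schaber, Scott and Barton [13], extending the analysis of Bompadre and Mitsos [3], proved second-order convergence for the methods of [14,15]. Second order is the threshold for controlling the cluster effect in branch-and-bound [20]. All of these methods require a locally Lipschitz right-hand side. The second-order results also require second-order relaxations of that right-hand side, which do not exist at a kink.

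Models with dry friction, relays or valves violate these requirements. Wechsung and Barton [19] relax discontinuous functions given in closed form. Lee and Barton [8] globally optimize linear hybrid systems whose transition times are decision variables. For state-dependent switching there are moment hierarchies [21] and reachability methods such as [1]. We know of no earlier state relaxations with a proven second-order error for systems with state-dependent jumps and sliding.

This article constructs such relaxations. The hypotheses, given in Sect. 3, are factorable data, known bounds on the states and on the number of arcs, and a regularity condition on the switching surfaces. They allow sliding, tangency and simultaneous events. Under these hypotheses:

1. The relaxations are valid and lie within $O(w)$ of the envelopes of the solution. If the data are smooth apart from the switches, they lie within $O(w^2)$ (Theorem 3).
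2. They are partition monotonic, partition convergent and degenerate perfect (Theorem 4).
3. For transversal or nondegenerate events, the number of auxiliary systems stays bounded as $w\to0$ (Theorem 5).

Section 7 shows that the auxiliary systems of [16] cannot reach second order on this class, however their right-hand sides are relaxed.

The construction rescales time on each arc, a device from [9] that was used for global optimization in [8]. It applies the theory of [16] to the rescaled systems and removes the switching times by a disjunctive convex hull [5]. The main work is to show that every point admitted by the relaxed switching conditions is close to the true solution, and to count the ranges of switching times that survive.

## 2 Preliminaries

An interval is a compact box, $w(\cdot)$ is the length of its longest side, and $\|\cdot\|$ is the maximum norm. Vector inequalities are componentwise. The convex and concave envelopes on $Q$ are written $\operatorname{vex}_Q$ and $\operatorname{cav}_Q$. The letter $K$ denotes a constant that depends only on the problem data and may change from line to line. As in [16], numerical errors in solving ODEs and convex programs are ignored.

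**Definition 1** (State relaxations [16]) Let $x:I\times P\to\mathbb R^{n_x}$, and let $Q\subset P$ be an interval. Continuous functions $c^Q\le x\le C^Q$ on $I\times Q$ are *state relaxations* if $c^Q(t,\cdot)$ is convex and $C^Q(t,\cdot)$ is concave for every $t$. A family of them is

- *partition monotonic* if $Q^2\subset Q^1$ implies $c^{Q^1}\le c^{Q^2}$ and $C^{Q^2}\le C^{Q^1}$ on $I\times Q^2$;
- *partition convergent* if, for nested intervals $Q^\ell\to Q^*$, the relaxations on $Q^\ell$ tend to those on $Q^*$ uniformly on $I\times Q^*$;
- *degenerate perfect* if $c^Q=x=C^Q$ whenever $Q$ is a point.

**Definition 2** (Admissible and smooth functions) A factorable function is *admissible* if its factorization satisfies Assumptions 1–10 of [16] on every interval in its domain. That is, no domain violation occurs, and the bounds and relaxations of its univariate intrinsic functions are inclusion monotonic and Lipschitz on compact sets. It is *smooth* if, in addition, these intrinsic functions are $C^2$ and are relaxed by their envelopes.

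An admissible function is Lipschitz on compact sets. So are its natural interval extension, in the Hausdorff metric, and each step of its generalized McCormick relaxation [16, Sect. 4.2]. We use the following form of the results in [16, Theorems 8–10 and 14–16].

**Theorem 1** *Let $y(\sigma,z)$ solve an ODE on a compact time interval, with admissible right-hand side and initial condition, for $z$ in an interval $Z_0$. Suppose that continuous interval enclosures $Y_Z(\sigma)$ of $y(\sigma,Z)$ are given for all intervals $Z\subset Z_0$. Suppose they are inclusion monotonic in $Z$, converge uniformly along nested sequences, and are exact when $Z$ is a point.*

*Then the auxiliary system formed from the generalized McCormick relaxations of the right-hand side yields partition monotonic and partition convergent state relaxations.*

*Let $g$ be admissible. Clip these state relaxations to $Y_Z(\sigma)$ and insert them in the generalized McCormick relaxations of $g$. For each $\sigma$, this gives continuous convex and concave relaxations $g^c_Z(\sigma,\cdot)$ and $g^C_Z(\sigma,\cdot)$ of $z\mapsto g(z,y(\sigma,z))$, which are again partition monotonic and partition convergent.*

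## 3 ODEs with discontinuous right-hand sides

After rescaling, let $I=[0,1]$ and let $P\subset\mathbb R^{n_p}$ be an interval with $w(P)<1$. Explicit time dependence is handled by adjoining time as a state. Define $H(a)=\{0\}$ for $a<0$, $H(0)=[0,1]$ and $H(a)=\{1\}$ for $a>0$. We consider

$$
\dot x=F(p,x,\lambda),\qquad \lambda_k\in H(h_k(p,x))\quad(k=1,\dots,m),\qquad x(0)=x_0(p). \tag{1}
$$

A solution is an absolutely continuous function that satisfies (1) almost everywhere for some measurable $\lambda$; see [6,18]. The case $m=0$ is the ODE of [16]. Throughout, $\nabla$ is the gradient in $x$.

### 3.1 Assumptions

**Definition 3** (Modes and arcs) Let $\mathcal M\subset\{0,1,\mathsf s\}^m$ be a set of *modes*, where $\mathsf s$ stands for sliding. Each $q\in\mathcal M$ comes with a function $\lambda^q:P\times\mathbb R^{n_x}\to\mathbb R^m$ such that $\lambda^q_k\equiv q_k$ when $q_k\ne\mathsf s$. Put $f_q(p,x)=F(p,x,\lambda^q(p,x))$. Let $G_q$ be the vector with entries

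$$
(1-2q_k)h_k\quad\text{if }q_k\neq\mathsf s,\qquad\quad h_k,\ -h_k,\ -\lambda^q_k,\ \lambda^q_k-1\quad\text{if }q_k=\mathsf s .
$$

An *arc* in mode $q$ is a closed time interval of positive length on which $\dot x=f_q(p,x)$ and $G_q(p,x)\le0$. Adjacent arcs with the same mode are merged.

The inequality $G_q\le0$ implies $\lambda^q_k\in H(h_k)$ for all $k$. In applications, the sliding entries of $\lambda^q$ are the equivalent controls [18], extended in any convenient way outside the region where sliding occurs.

**Assumption 1** The functions $x_0$, $F$, $h_k$, $\nabla h_k$ and $\lambda^q$ are defined for all $p\in P$, $x\in\mathbb R^{n_x}$ and $\lambda\in\mathbb R^m$, and are admissible. The natural interval extension of each $f_q$ always lies in $[-M,M]^{n_x}$.

Set $\gamma=2$ if $x_0$, $F$, $h$ and all $\lambda^q$ are smooth, and $\gamma=1$ otherwise.

**Assumption 2** An interval $X$ and an integer $N$ are known such that, for every $p\in P$, (1) has a solution $x(\cdot,p):I\to X$ consisting of at most $N$ arcs.

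**Definition 4** (Regular point) Let $\bar z=(\bar p,\bar x)$ and $\Lambda=\prod_kH(h_k(\bar z))$. The point $\bar z$ is *regular* if the indices with $h_k(\bar z)=0$ can be partitioned into sets $A_T,A_C,A_S$ so that the following hold for some neighborhood $U$ of $\bar z$ and some constant $L$.

- **(T)** If $k\in A_T$, then $\nabla h_k(\bar z)\cdot F(\bar z,\lambda)\ne0$ for all $\lambda\in\Lambda$.
- **(C)** If $k\in A_C$, $z\in U$, and $\lambda,\lambda'\in\Lambda$ differ only in entry $k$, then $\|F(z,\lambda)-F(z,\lambda')\|\le L|h_k(z)|$.
- **(S)** Fix the entries of $\lambda\in\Lambda$ outside $A_S$ at any permitted values in $\{0,1\}$. Then $F(z,\lambda)=g_0(z)+\sum_{k\in A_S}\lambda_kg_k(z)$ on $U$, and the numbers $B_{jk}=\nabla h_j(\bar z)\cdot g_k(\bar z)$ satisfy
$$-B_{jj}>\sum_{k\in A_S\setminus\{j\}}|B_{jk}|\qquad(j\in A_S).$$

**Assumption 3** All points $(p,x(t,p))$ lie in a compact set $\Gamma$ of regular points.

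*Remark 1* Condition (T) describes transversal crossing. Condition (C) describes kinks such as $|h|=(2\lambda-1)h$. Condition (S) covers sliding and imposes no restriction on tangency. It holds, for instance, for masses subject to separate Coulomb friction forces, where $B$ is diagonal and negative.

For $m=1$ and $F=(1-\lambda)f^0+\lambda f^1$, put $a^i=\nabla h\cdot f^i$. Filippov's uniqueness condition [6, §10] is that $a^0>0$ or $a^1<0$ at each point of the surface. It implies regularity: (S) holds if $a^0>a^1$, and otherwise $a^0a^1>0$, which gives (T).

*Remark 2* Only the values of the data near $\Gamma$ matter. The global requirements in Assumption 1 can therefore be met by saturation. One composes the argument of each intrinsic function, and each output of $F$, with a bounded function that is the identity on the range needed. For $\gamma=2$ this function is chosen $C^2$. In the setting of [16], the state bounds supply these ranges, and Assumptions 2 and 3 hold with $m=0$ and $N=1$.

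Assumptions 1–3 are in force from now on.

### 3.2 Stability of solutions

Relaxing the switching conditions admits trajectories that use the wrong vector field near a surface, possibly for a long time. We need their distance from the solution to be linear in the violation. A square-root estimate would destroy the second order.

**Definition 5** ($\varepsilon$-solution) An absolutely continuous $y:[0,t^*]\to\mathbb R^{n_x}$, with $t^*\le1$, is an *$\varepsilon$-solution* for $p$ if $\|y(0)-x_0(p)\|\le\varepsilon$ and there is a measurable $\mu$ with values in $[0,1]^m$ such that, almost everywhere,

$$
\|\dot y-F(p,y,\mu)\|\le\varepsilon,\qquad \mu_k=1\ \text{ if }h_k(p,y)>\varepsilon,\qquad \mu_k=0\ \text{ if }h_k(p,y)<-\varepsilon .
$$

Related stability results are known for transversal fields [4] and for strengthened one-sided Lipschitz inclusions [2]. The proof below allows the three cases of Definition 4 to occur together. Its second step adapts the diagonal dominance argument of Harrison and Reiman [7].

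**Theorem 2** *There are $\varepsilon_0>0$ and $K$ such that, for all $p\in P$ and $0\le\varepsilon\le\varepsilon_0$, every $\varepsilon$-solution $y$ for $p$ satisfies $\|y(t)-x(t,p)\|\le K\varepsilon$ on its domain.*

*Proof* Write $x=x(\cdot,p)$, let $\lambda$ be its multiplier, and put

$$e=y-x,\qquad D(t)=\varepsilon+\max_{[0,t]}\|e\|.$$

Fix $\bar z\in\Gamma$, and let $U$ be the closed ball of radius $\rho\le1$ about $\bar z$ in $P\times\mathbb R^{n_x}$. For small $\rho$ there is $\alpha>0$ with two properties. Every $h_k$ that is nonzero at $\bar z$ satisfies $|h_k|\ge\alpha$ on $U$. For $k\in A_T$, the function $\nabla h_k\cdot F$ has constant sign and modulus at least $2\alpha$ on $U\times\Lambda$.

Suppose that $(p,x)$ and $(p,y)$ stay in $U$ on an interval $[a,b]$ with $b-a\le\rho$. We claim that, if $\rho$ and $\varepsilon$ are small enough,

$$D(b)\le K D(a). \tag{2}$$

For $\varepsilon<\alpha$, both $\lambda$ and $\mu$ take values in $\Lambda$ on $[a,b]$. The constants in Steps 1 and 2 do not increase when $\rho$ decreases.

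*Step 1: kinks.* Define $\tilde F(z,\lambda)$ by replacing each entry $k\in A_C$ of $\lambda$ with $1$ if $h_k(z)>0$, and with $0$ otherwise. By (C), this does not change the right-hand side along $x$, and changes it by at most $mL\varepsilon$ along $y$.

If the replaced entry $k$ differs at two points $z,z'$, then $|h_k(z)|\le|h_k(z)-h_k(z')|$. Hence (C) also shows that $\tilde F$ is Lipschitz in $z$ on $U$. It satisfies (S) with Lipschitz coefficients, which we again call $g_k$.

*Step 2: sliding.* Let $[a',b']\subset[a,b]$ be an interval on which the entries of $\lambda$ and $\mu$ in $A_T$ agree and are constant, with values in $\{0,1\}$. For $k\in A_S$ put

$$u_k(t)=\int_{a'}^t(\mu_k-\lambda_k),\qquad W=\max_{k\in A_S}\max_{[a',b']}|u_k|,$$

with $W=0$ if $A_S$ is empty. By Step 1,

$$\dot e=\sum_{k\in A_S}g_k(p,x)\,\dot u_k+O(\|e\|+\varepsilon).$$

The functions $t\mapsto g_k(p,x(t))$ are Lipschitz and lie within $O(\rho)$ of $g_k(\bar z)$. Integration by parts gives

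$$e(t)=\sum_{k\in A_S}g_k(\bar z)u_k(t)+O\big(D(a')+\rho D(b')+\rho W\big). \tag{3}$$

For small $\rho$ it follows that

$$D(b')\le K(D(a')+W). \tag{4}$$

For $j\in A_S$ let $\eta_j=h_j(p,y)-h_j(p,x)$. Then $\eta_j=\nabla h_j(\bar z)\cdot e+O(\rho\|e\|)$, so (3) and (4) yield

$$\Big|\eta_j-\sum_kB_{jk}u_k\Big|+\varepsilon\le\omega:=K(D(a')+\rho W). \tag{5}$$

If $\eta_j<-\varepsilon$, then $h_j(p,x)>0$ or $h_j(p,y)<-\varepsilon$. Thus $\lambda_j=1$ or $\mu_j=0$, and in either case $\dot u_j\le0$. Similarly, $\eta_j>\varepsilon$ implies $\dot u_j\ge0$.

Put $b_j=-B_{jj}$ and $r_j=\sum_{k\ne j}|B_{jk}|$. By (5), $\eta_j<-\varepsilon$ wherever $b_ju_j>r_jW+\omega$, so $u_j$ cannot increase there. Since $u_j(a')=0$, this and the symmetric argument give

$$b_j|u_j|\le r_jW+\omega\quad\text{on }[a',b'].$$

Now $\max_j r_j/b_j<1$ by (S). For small $\rho$ we therefore obtain $W\le KD(a')$, and (4) gives $D(b')\le KD(a')$. This fixes the choice of $\rho$.

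*Step 3: crossing.* Let $k\in A_T$, and suppose that $\nabla h_k\cdot F>0$; the other sign is symmetric. For small $\varepsilon$, both $h_k(p,x)$ and $h_k(p,y)$ increase at rate at least $\alpha$.

Let $s_k$ be the first time in $[a,b]$ at which one of them is at least $-\varepsilon$. Before $s_k$, or throughout $[a,b]$ if there is no such time, $\lambda_k=\mu_k=0$. At $s_k$, both functions are at least $-KD(s_k)$. Hence, after a window that starts at $s_k$ and has length at most $KD(s_k)$, both exceed $\varepsilon$ and $\lambda_k=\mu_k=1$.

The endpoints of these windows divide $[a,b]$ into at most $2m+1$ intervals $[a',b']$. If such an interval lies in the window of $k$, then boundedness of the velocities gives

$$D(b')\le D(a')+KD(s_k)\le(1+K)D(a').$$

Otherwise Step 2 applies. Multiplying these estimates proves (2).

*Step 4: the whole horizon.* Choose finitely many of the balls $U$ so that the concentric balls of half the radius cover $\Gamma$. Let $\rho_0$ be the least radius and $K_1\ge1$ the largest constant in (2). Let $M'\ge1$ bound the velocities of $x$ and $y$ in these balls for $\varepsilon\le1$, and put $\theta=\rho_0/(4M')$.

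If $D(a)\le\rho_0/4$, both trajectories stay in one ball until time $\min(a+\theta,t^*)$, so (2) applies. Since $D(0)\le2\varepsilon$, induction gives $D(t^*)\le2K_1^{\lceil1/\theta\rceil}\varepsilon$. Here $\varepsilon_0$ is chosen small enough for every ball, and so that this bound is at most $\rho_0/4$. □

**Corollary 1** *The solution of (1) is unique, and $x$ is Lipschitz on $I\times P$.*

*Proof* Uniqueness is the case $\varepsilon=0$. The function $x(\cdot,p')$ is a $K\|p-p'\|$-solution for $p$, which gives the Lipschitz bound in $p$. The bound in $t$ is $M$. □

## 4 Constructing the state relaxations

### 4.1 Auxiliary systems for a fixed mode sequence

A *word* is a sequence $\pi=(q^1,\dots,q^r)$ of modes with $1\le r\le N$ and $q^j\ne q^{j+1}$. For $\tau\in I^r$ put $\tau_0=0$. The function $\beta_j(\sigma)=\max(0,\,2-4|\sigma-j+\tfrac12|)$ is supported on $[j-1,j]$ and has integral one. Consider, for $\sigma\in[0,r]$,

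$$
\frac{dy}{d\sigma}=\sum_{j=1}^r\beta_j(\sigma)\,(\tau_j-\tau_{j-1})\,f_{q^j}(p,y),\qquad y(0)=x_0(p). \tag{6}
$$

This ODE has parameters $(p,\tau)$ and a bounded admissible right-hand side.

Call $\tau$ *ordered* if $\tau_1\le\dots\le\tau_r$. For ordered $\tau$, let $\tilde y:[0,\tau_r]\to\mathbb R^{n_x}$ start at $x_0(p)$ and follow $f_{q^j}$ on the $j$th *stage* $[\tau_{j-1},\tau_j]$. As $\sigma$ runs through $[j-1,j]$, the solution $y(\sigma,p,\tau)$ traces this stage. In particular, $y(j,p,\tau)=\tilde y(\tau_j)$.

For an interval $Z=Q\times J\subset P\times I^r$, define state bounds by

$$Y_Z(\sigma)=[x_0](Q)+\int_0^\sigma\Phi(\sigma',Z,Y_Z(\sigma'))\,d\sigma'. \tag{7}$$

Here $[x_0]$ and $\Phi$ are the natural interval extensions of $x_0$ and of the right-hand side of (6), and the integral acts on endpoints [10].

For admissible $g(p,x)$, let $g_Z^L(\sigma)$ be the lower endpoint of its natural interval extension on $Q\times Y_Z(\sigma)$. Let $g^c_Z,g^C_Z$ be as in Theorem 1, and write $y^c_Z,y^C_Z$ for the clipped state relaxations.

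**Lemma 1** *The bounds (7) satisfy the hypotheses of Theorem 1. For admissible $g$, all $\sigma$ and all $(p,\tau)\in Z$,*

$$0\le g(p,y(\sigma,p,\tau))-g^L_Z(\sigma)\le Kw(Z),\qquad g^C_Z-g^c_Z\le Kw(Z).$$

*If $\gamma=2$ and $g$ is smooth, then $g^C_Z-g^c_Z\le Kw(Z)^2$.*

*Proof* Since $\Phi$ is bounded, the Picard iterates for (7) stay in a fixed compact set. There $\Phi$ is Lipschitz, so they converge uniformly to the unique solution. By induction, they are inclusion monotonic in $Z$ and enclose the Picard iterates for (6). They equal those iterates when $Z$ is a point. Gronwall's inequality shows that $Y_Z$ is Lipschitz in $Z$, uniformly in $\sigma$. This verifies the hypotheses of Theorem 1.

It also shows that $Y_Z(\sigma)$, and hence the interval of every factor, has width at most $Kw(Z)$. The first-order estimates follow, because McCormick relaxations lie within these intervals.

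For the last claim, call the difference between the concave and convex relaxations of a factor its *gap*. In one step of the McCormick recursion, replace both relaxations of each argument by the true value of that argument. The step is Lipschitz, so its output changes by at most $K$ times the sum of the gaps of the arguments. After the replacement, the gap is zero for a sum. It is at most $Kw(Z)^2$ for a product, and for a $C^2$ function relaxed by its envelopes. Factors that depend only on $\sigma$ have degenerate intervals and zero gap.

By induction over the factors, the gaps of $g$ and of the right-hand side of (6) are at most $K(\Delta(\sigma)+w(Z)^2)$. Here $\Delta$ is the largest gap of the unclipped state relaxations. The same induction gives $\Delta(0)\le Kw(Z)^2$. Gronwall's inequality now gives $\Delta\le Kw(Z)^2$. □

### 4.2 Eliminating the switching times

For modes $q\ne q'$, let $S_{qq'}$ be the vector containing, for each $k$ with $q_k\ne q'_k$, the entries

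$$(2q_k-1)\,\nabla h_k\cdot f_q\quad\text{if }q_k\ne\mathsf s,\qquad\quad(1-2q'_k)\,\nabla h_k\cdot f_{q'}\quad\text{if }q'_k\ne\mathsf s .$$

When a solution passes from an arc in mode $q$ to one in mode $q'$, we have $S_{qq'}\le0$ at the junction. Indeed, $h_k$ vanishes there for each such $k$, and its sign on the adjoining arcs determines the signs of its one-sided derivatives.

**Definition 6** (Schedules and pieces) Let $Q\subset P$ be an interval, and let $\delta\in\{1,\frac12,\frac14,\dots\}$ satisfy $\delta\ge w(Q)$. A *cell* is an interval $[l\delta,(l+1)\delta]\subset I$ with $l$ an integer. A *schedule* of mesh $\delta$ is a word $\pi$ of length $r$ together with a product of cells $J=J_1\times\dots\times J_r$.

Put $Z=Q\times J$. The schedule is *retained* if $J$ contains an ordered point and

$$
(G_{q^j})^L_Z(\sigma)\le0\quad(j\le r,\ \sigma\in[j-1,j]),\qquad (S_{q^jq^{j+1}})^L_Z(j)\le0\quad(j<r). \tag{8}
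$$

Its *piece* is the set of $(p,\tau,\xi)\in Z\times X$ such that $\tau$ is ordered and

$$
y^c_Z(r,p,\tau)\le\xi\le y^C_Z(r,p,\tau),\qquad (G_{q^j})^c_Z(\sigma,p,\tau)\le0\quad(j\le r,\ \sigma\in[j-1,j]). \tag{9}
$$

Each piece is compact and convex. The coordinate $\tau_r$ is the time at which the state is observed.

**Lemma 2** *For every $(t,p)\in I\times Q$, the piece of some retained schedule contains a point $(p,\tau,x(t,p))$ with $\tau_r=t$.*

*Proof* Let $\pi$ list the modes of the arcs of $x(\cdot,p)$ that begin before $t$, or the first mode if $t=0$. Let $\tau_1,\dots,\tau_{r-1}$ be their junction times, put $\tau_r=t$, and choose $J\ni\tau$. Then $\tilde y=x(\cdot,p)$ on $[0,t]$. The inequalities $G_{q^j}\le0$ and $S_{q^jq^{j+1}}\le0$ hold exactly, and they imply (8) and (9). □

**Lemma 3** *Let $(\pi,J)$ be retained, let $p\in Q$, and let $\tau\in J$ be ordered.*

1. *We have $G_{q^j}(p,\tilde y)\le K\delta$ on stage $j$, and $S_{q^jq^{j+1}}(p,\tilde y(\tau_j))\le K\delta$ for $j<r$. Moreover, $\|\tilde y-x(\cdot,p)\|\le K\delta$ on $[0,\tau_r]$.*
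2. *If $(p,\tau,\xi)$ lies in the piece, then both $\xi$ and $\tilde y(\tau_r)$ are within $K\delta^\gamma$ of $x(\tau_r,p)$.*

*Proof* Suppose first that $G_{q^j}(p,\tilde y)\le\varepsilon$ on every stage $j$. On that stage, let $\mu$ be the projection of $\lambda^{q^j}(p,\tilde y)$ onto $[0,1]^m$. The projection moves each entry by at most $\varepsilon$, so $\|\dot{\tilde y}-F(p,\tilde y,\mu)\|\le K\varepsilon$.

If $h_k(p,\tilde y)>\varepsilon$, then $h_k$ is not an entry of $G_{q^j}$. Hence $q^j_k=1$ and $\mu_k=1$. Similarly, $h_k(p,\tilde y)<-\varepsilon$ forces $\mu_k=0$. Thus $\tilde y$ is a $K\varepsilon$-solution, and Theorem 2 gives

$$\|\tilde y-x(\cdot,p)\|\le K\varepsilon. \tag{10}$$

All trajectories lie in a fixed bounded set. After enlarging $K$, (10) therefore holds without any restriction on the size of $\varepsilon$.

Now $w(Z)=\delta$. Lemma 1 and (8) give the first two claims of part 1, and (10) gives the third. For part 2, Lemma 1 and (9) allow $\varepsilon=K\delta^\gamma$ in (10). They also give $\|\xi-\tilde y(\tau_r)\|\le K\delta^\gamma$. □

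**Definition 7** ($c^Q,C^Q$) If $Q$ is a point, put $c^Q=C^Q=x$. Otherwise, let $\delta$ be the least power of two strictly greater than $w(Q)$, and put $R=\max(M,w(X))$. Let $\Omega(Q)$ be the set of triples $(p,\tau_r,\xi)$ arising from the pieces of all retained schedules of mesh $\delta$. Define the compact sets

$$\Xi_i^\pm(t)=\Big\{\Big(p,\ \xi_i\pm\frac R\delta|t-t'|\Big):(p,t',\xi)\in\Omega(Q)\Big\},$$

and put

$$
c_i^Q(t,p)=\min\{v:(p,v)\in\operatorname{conv}\Xi_i^+(t)\},\qquad C_i^Q(t,p)=\max\{v:(p,v)\in\operatorname{conv}\Xi_i^-(t)\}. \tag{11}
$$

Penalizing $|t-t'|$, instead of requiring $t'=t$, makes the relaxations continuous in time.

**Theorem 3** *Under Assumptions 1–3, $c^Q$ and $C^Q$ are state relaxations for (1). There is a constant $K$ such that, for every interval $Q\subset P$, every $t\in I$ and every $i$,*

$$
0\le\operatorname{vex}_Qx_i(t,\cdot)-c^Q_i(t,\cdot)\le Kw(Q)^\gamma,\qquad 0\le C^Q_i(t,\cdot)-\operatorname{cav}_Qx_i(t,\cdot)\le Kw(Q)^\gamma
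$$

*on $Q$. Here $\gamma=2$ if $x_0$, $F$, $h$ and all $\lambda^q$ are smooth, and $\gamma=1$ otherwise.*

*Proof* We treat $c^Q_i$ with $w(Q)>0$; the argument for $C_i^Q$ is symmetric. By Lemma 2, $\Xi_i^+(t)$ contains the graph of $x_i(t,\cdot)$ over $Q$. Hence $c_i^Q(t,\cdot)$ is a finite convex underestimator, and it lies below the convex envelope.

The set $\operatorname{conv}\Xi_i^+(t)$ is compact, so $c_i^Q(t,\cdot)$ is lower semicontinuous. A finite convex function on a polytope is upper semicontinuous [11, Theorem 10.2]. Thus $c_i^Q$ is continuous in $p$. By (11), it is also Lipschitz in $t$ with constant $R/\delta$. It is therefore jointly continuous.

Let $(p,t',\xi)\in\Omega(Q)$. Lemma 3 and $R/\delta\ge M$ give

$$\xi_i+\frac R\delta|t-t'|\ \ge\ x_i(t',p)+M|t-t'|-K\delta^\gamma\ \ge\ x_i(t,p)-K\delta^\gamma .$$

So $\Xi^+_i(t)$ lies in the epigraph of the convex function $\operatorname{vex}_Qx_i(t,\cdot)-K\delta^\gamma$, and so does its convex hull. Finally, $\delta\le2w(Q)$. □

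If $\gamma=2$ and $x_i(t,\cdot)$ has a Lipschitz gradient in some region, Theorem 3 gives $C_i^Q-c_i^Q=O(w(Q)^2)$ for intervals in that region. At a kink, the envelopes themselves can be a distance of order $w(Q)$ apart. This is why the error is measured from the envelopes.

The pieces also give second-order lower bounds for nonlinear objectives.

**Corollary 2** *Let $\gamma=2$, let $\varphi(p,x)$ be smooth, and let $w(Q)>0$. Let $\mathrm{LB}(Q)$ be the least value of $\varphi^c_Z(r,p,\tau)$ over the points with $\tau_r=1$ in the pieces of Definition 7. Then*

$$0\le\min_{p\in Q}\varphi(p,x(1,p))-\mathrm{LB}(Q)\le Kw(Q)^2 .$$

*Proof* Lemma 2 gives the first inequality. At each point in question, Lemmas 1 and 3 show that $\varphi^c_Z(r,p,\tau)$ is within $K\delta^2$ of $\varphi(p,x(1,p))$. This gives the second. □

## 5 State relaxations on nested sequences of intervals

**Theorem 4** *Under Assumptions 1–3, the relaxations of Definition 7 are partition monotonic, partition convergent and degenerate perfect.*

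*Proof* Degenerate perfection holds by definition. For the other properties we again treat only $c^Q$.

Let $Q^2\subset Q^1$. If $Q^2$ is a point, monotonicity follows from validity. Otherwise the meshes satisfy $\delta_2\le\delta_1$, so each schedule $(\pi,J^2)$ for $Q^2$ is contained in a schedule $(\pi,J^1)$ for $Q^1$. The bounds and relaxations in (8) and (9) are monotonic in $Z$. Hence, if the smaller schedule is retained, so is the larger, and its piece contains the smaller piece. Thus $\Omega(Q^2)\subset\Omega(Q^1)$. Since also $R/\delta_2\ge R/\delta_1$, (11) gives $c^{Q^2}\ge c^{Q^1}$ on $I\times Q^2$.

Now let $Q^\ell\to Q^*$ be nested. If $Q^*$ is a point, Theorem 3 and Corollary 1 give $\|c^{Q^\ell}-x\|\le Kw(Q^\ell)$, which proves convergence.

Suppose that $w(Q^*)>0$. Because of the strict inequality in the choice of $\delta$, the mesh of $Q^\ell$ eventually equals that of $Q^*$. Discard the earlier terms. The compact sets $\Omega(Q^\ell)$ decrease and contain $\Omega(Q^*)$.

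Conversely, take a point that lies in all of them. There are finitely many schedules, so along a subsequence it comes from one fixed schedule, with switching times that converge. By Theorem 1 and Lemma 1, conditions (8) and (9) pass to the limit. Therefore $\bigcap_\ell\Omega(Q^\ell)=\Omega(Q^*)$.

Fix $(t,p)\in I\times Q^*$. By Carathéodory's theorem, $c_i^{Q^\ell}(t,p)$ is attained by a convex combination involving $n_p+2$ points of $\Omega(Q^\ell)$. Along a subsequence, the points and weights converge to a combination that is feasible for $Q^*$. Hence $c_i^{Q^*}(t,p)\le\lim_\ell c_i^{Q^\ell}(t,p)$, and monotonicity gives equality. All these functions are continuous, so Dini's theorem makes the convergence uniform on $I\times Q^*$. □

*Remark 3* Suppose that another family with the three properties of Definition 1 is available, such as that of [16] for a Lipschitz system. Take the larger of the two convex relaxations and the smaller of the two concave ones. The resulting family still satisfies Theorems 3 and 4, and is never weaker than the other family.

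## 6 The number of auxiliary systems

Call a schedule *relevant* at time $t$ if it is retained and $\operatorname{dist}(t,J_r)<\delta$. Only relevant schedules affect (11). Indeed, if $|t-t'|\ge\delta$, then

$$\xi_i+\frac R\delta|t-t'|\ge\xi_i+w(X)\ge x_i(t,p),$$

and the value $x_i(t,p)$ is already supplied by a relevant schedule, by Lemma 2.

Each relevant schedule contributes one set of state bounds and one auxiliary system of $2n_x$ equations. Integrating that system evaluates the convex constraints (9). Problem (11) is then a convex program in the usual disjunctive form [5], with $O(n_p+n_x+N)$ variables for each relevant schedule. It remains to count these schedules.

Let $V_{qq'}$ denote the largest entry of $G_q$, $G_{q'}$ and $S_{qq'}$. It measures how far a switch from $q$ to $q'$ is from being possible.

**Definition 8** (Order of a parameter) A parameter $\hat p$ has *order* $\nu\ge1$ if there are $\kappa>0$ and a finite set $E\subset I$ with the following properties. The set $E$ contains $0$, $1$ and the junction times of $\hat x=x(\cdot,\hat p)$, and:

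- **(N1)** On each arc of $\hat x$, with mode $q$, and for all $q'\ne q$,
$$V_{qq'}(\hat p,\hat x(t))\ge\kappa\operatorname{dist}(t,E)^\nu.$$
- **(N2)** Let $t_e\in E\setminus\{1\}$, and let $q$ differ from the mode of $\hat x$ just after $t_e$. Let $\dot\zeta=f_q(\hat p,\zeta)$ with $\zeta(0)=\hat x(t_e)$. Then, for each $s\in(0,1]$, some entry of $G_q(\hat p,\zeta)$ is at least $\kappa s$ somewhere on $[0,s]$.

A parameter of order one is *nondegenerate*.

It suffices to check (N2) for small $s$, since $\kappa$ may be decreased.

**Theorem 5** *Under Assumptions 1–3, let $n(Q,t)$ be the number of relevant schedules in Definition 7, and let $w=w(Q)>0$.*

1. *Always $n(Q,t)\le Kw^{1-N}$.*
2. *If every point of $\Gamma$ is regular with $A_C=A_S=\emptyset$, then $n(Q,t)\le K$ for all $Q$ and $t$.*
3. *If $\hat p$ has order $\nu$, then $n(Q,t)\le K_{\hat p}\,w^{-(N-1)(1-1/\nu)}$ for all $t$ and all $Q\ni\hat p$. In particular, the count is bounded if $\hat p$ is nondegenerate.*

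*In case 2, and in case 3 with $\nu=1$, the relevant schedules can be found with $O(1+\log(1/w))$ applications of the test (8).*

*Proof* We prove the bounds with $\delta$ in place of $w$, for every mesh $\delta\ge w$. It suffices to consider small $\delta$. There are finitely many words, at most three choices of $J_r$, and $1/\delta$ choices of each other cell. This proves part 1.

For a retained schedule, fix $p\in Q$ and an ordered $\tau\in J$. By Lemma 3,

$$V_{q^jq^{j+1}}(p,x(\tau_j,p))\le K\delta\qquad(j<r). \tag{12}$$

*Part 2.* If $q^j_k\ne q^{j+1}_k$, then both $h_k$ and $-h_k$ occur among the entries of $G_{q^j}$ and $G_{q^{j+1}}$. So (12) gives $|h_k(p,x(\tau_j,p))|\le K\delta$ for some $k$.

The finite cover in the proof of Theorem 2 provides $\alpha,\theta>0$ with the following property. On any time interval of length $\theta$, each $h_k(p,x(\cdot,p))$ either has modulus at least $\alpha$, or is monotone with slope at least $\alpha$ in modulus. For small $\delta$, the possible values of $\tau_j$ therefore lie in $m\lceil1/\theta\rceil$ intervals of length at most $2K\delta/\alpha$. These meet a bounded number of cells.

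*Part 3.* Take $p=\hat p$, put $d=\delta^{1/\nu}\ge\delta$, and let constants depend on $\hat p$. We first prove:

($*$) Suppose that $\tilde y$ is in mode $q$ on a subinterval $[a,b]$ of one stage, with $|a-t_e|=O(d)$ for some $t_e\in E\setminus\{1\}$. If $q$ is not the mode of $\hat x$ just after $t_e$, then $b-a=O(d)$.

By Lemma 3, $\|\tilde y(a)-\hat x(t_e)\|=O(d)$. Gronwall's inequality gives $\|\tilde y(a+s)-\zeta(s)\|=O(d)$ for $0\le s\le b-a$. By Lemma 3 again, $G_q(\hat p,\zeta(s))\le O(d)$ for these $s$. Now (N2) proves ($*$).

We next show by induction that $\operatorname{dist}(\tau_j,E)=O(d)$ for $j<r$. This holds for $\tau_0=0$. Suppose that $|\tau_{j-1}-t_e|=O(d)$ with $t_e\in E$. If $t_e=1$, the claim follows from $\tau_{j-1}\le\tau_j\le1$. If $q^j$ is not the mode of $\hat x$ just after $t_e$, it follows from ($*$).

Otherwise, let $t_e'\in E$ be the end of the arc of $\hat x$ in force just after $t_e$. For small $\delta$ we have $\tau_{j-1}\le t'_e$. There are three cases:

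- If $\tau_j<t_e$, then $\tau_j$ lies between $\tau_{j-1}$ and $t_e$.
- If $t_e\le\tau_j\le t'_e$, then (12) and (N1) give $\operatorname{dist}(\tau_j,E)=O(d)$.
- If $\tau_j>t'_e$, then ($*$) applies to $[t'_e,\tau_j]$, because $\hat x$ changes mode at $t'_e$.

This completes the induction. Each $J_j$ with $j<r$ thus has $O(d/\delta)$ possible values, which proves part 3.

*Finding the schedules.* Start with mesh one. Repeatedly bisect all cells and discard the schedules that are not relevant. By inclusion monotonicity, the parent of a relevant schedule is relevant, so none is lost. Each schedule has at most $2^N$ children. In the stated cases, boundedly many schedules survive at each of the $O(1+\log(1/w))$ levels. □

The next result verifies Definition 8 for the usual stick–slip motion.

**Proposition 1** *Let $m=1$, $\gamma=2$ and $\mathcal M=\{0,1,\mathsf s\}$. Let $F=(1-\lambda)f^0+\lambda f^1$ near $\hat x$ for $\lambda\in[0,1]$, and put $a^i=\nabla h\cdot f^i$. Suppose that $\hat x$ starts off the surface and meets it only in finitely many contacts of the following kinds:*

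1. *crossings, at which $a^0a^1>0$;*
2. *sliding arcs, on which $a^0>0>a^1$, except that one of these two functions may have a simple zero at the last point;*
3. *grazing points within an arc in mode $1$, at which $a^1=0$, $da^1/dt>0$ and $a^0>0$, or their mirror images in mode $0$.*

*Suppose also that $\lambda^{\mathsf s}=a^0/(a^0-a^1)$ near contacts of kinds 2 and 3. Then $\hat p$ has order two. If there is no grazing point, it is nondegenerate.*

*Proof* Let $E$ consist of $0$, $1$, the junction times and the grazing times. By symmetry, we consider only arcs in modes $1$ and $\mathsf s$, and exits into mode $1$.

On an arc in mode $1$, we have $V_{1q'}\ge\max(|h|,a^1)$, which is positive off $E$. Near a crossing or an entry into sliding, $|h|$ grows linearly with the distance from $E$. After an exit from sliding, $a^1$ grows linearly: its zero is simple along the sliding arc, and $f_{\mathsf s}=f^1$ at the exit point. Near a grazing point, $h$ grows quadratically. On a sliding arc, $V_{\mathsf s1}\ge-a^1$ and $V_{\mathsf s0}\ge a^0$, and these are positive except for a possible simple zero at the end. This proves (N1) with the stated orders.

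For (N2), a wrong mode at time $0$ violates $G_q\le0$ at once. At a contact, a wrong mode in $\{0,1\}$ has a normal velocity pointing strictly out of its region.

It remains to consider $\mathsf s$ as the wrong mode. At a crossing, either $\lambda^{\mathsf s}\notin[0,1]$ or $\nabla h\cdot f_{\mathsf s}\ne0$. At an exit or grazing point, $\lambda^{\mathsf s}-1=a^1/(a^0-a^1)$ vanishes and has positive derivative along $f_{\mathsf s}$. In every case the violation is immediate or grows linearly. □

## 7 Example problems

The following examples show that second order cannot be obtained by inserting better relaxations of the right-hand side into the auxiliary system of [16]. Let $P=[-\frac14,\frac14]$ and $Q=[-\frac w2,\frac w2]\subset P$.

*Example A.* Consider $\dot x=(1-2t)|p|$ with $x(0)=0$, whose solution is $x=t(1-t)|p|$. This Lipschitz system is covered by [16]. Writing $|p|=(2\lambda-1)p$ with $h=p$ puts it in the form (1). Condition (C) holds, and $N=1$.

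*Example B.* Consider $\dot x=1+\lambda$ with $\lambda\in H(x)$ and $x(0)=p-\frac12$. The solution is $x=\max(z,2z)$, where $z=p+t-\frac12$. Condition (T) holds, and $N=2$.

In both examples $x(1,\cdot)$ is affine, so it equals its own envelopes.

**Proposition 2** *Let $c,C$ be state relaxations on $Q$ for either example. Suppose that one of the following holds.*

1. *The function $C(\cdot,p)-x(\cdot,p)$ is nondecreasing for each $p$.*
2. *Whenever the ODE with parameter $p$ is restarted at time $t$ from a point of $x(t,Q)\cap[c(t,p),C(t,p)]$, its solution remains at most $C(\cdot,p)$.*

*Then $C(1,0)-x(1,0)\ge w/8$.*

*Proof* Let $v$ be the average of $x(\frac12,-\frac w2)$ and $x(\frac12,\frac w2)$. Then $v=w/8$ in Example A and $v=w/4$ in Example B. Concavity gives $C(\frac12,0)\ge v$, while $x(\frac12,0)=0$. This proves the claim under condition 1.

The value $v$ lies in $x(\frac12,Q)\cap[c(\frac12,0),C(\frac12,0)]$. The solution with $p=0$ restarted from $v$ at time $\frac12$ ends at $x(1,0)+v$. This proves the claim under condition 2. □

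Every C-system in the sense of [16, Definition 22] satisfies condition 1, because the derivative of its concave relaxation overestimates $\dot x$. Condition 2 is the kind of invariance that differential inequalities provide. In either case, a kink that has disappeared from the solution leaves a first-order error in the relaxation.

For the relaxations (11), Theorem 3 gives $C^Q(1,\cdot)-c^Q(1,\cdot)\le Kw^2$ in both examples. By parts 1 and 2 of Theorem 5, respectively, they use a bounded number of auxiliary systems.

## 8 Conclusion

The state relaxation theory of [16] has been extended to regular discontinuous systems with known bounds on the states and on the number of arcs. All three partition properties are retained. For data that are smooth apart from the switches, the relaxations approach the convex and concave envelopes at second order, uniformly through crossing, sliding and grazing. Proposition 2 shows that this improves the order attained by the original construction even on some Lipschitz systems.

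The number of auxiliary systems has been proved bounded for a single arc, for transversal systems and at nondegenerate parameters. The bounds may be exponential in $N$ and $m$, and no claim is made about practical running times. We do not know whether second order is attainable with a bounded number of such systems at grazing points. Solutions with infinitely many arcs are not covered.
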